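# Conformal Novelty Detection at the Boundary: Exact Error Control with Any Calibration Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal novelty detection selects unusual candidates by comparing $m$ test scores with $n$ calibration scores. The boundary false discovery rate (bFDR) is the probability that the weakest selected candidate is null. With independent p-values, the support line procedure has bFDR exactly $qm_0/m$, where $q$ is the nominal level and $m_0$ is the number of nulls. This guarantee fails for conformal p-values. The known correction selects nothing unless $n+1>m/q$, so a large test pool must be subsampled.

We remove this restriction. A rule that uses one uniform random variable has bFDR exactly $qm_0/m$ for every $n$ and $m$ under exchangeability. It always contains the selections of the known correction, and no valid rank-based rule uniformly improves on it. Its regret has the minimax order $\min\{n,m\}^{-2/3}$, whereas running the correction on a subsample of any size costs at least order $n^{-1/2}$. We also determine when randomization can be avoided. Deterministic control at $qm_0/m$ is possible exactly when $n+1\ge m/q$. For deterministic control at $q$, order $1/q$ calibration scores are necessary and sufficient, however large the test pool is.

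## 1 Introduction

A novelty detector ranks observations for inspection, and each false alarm uses up part of an inspection budget. Applied to conformal p-values, the Benjamini–Hochberg (BH) procedure controls the false discovery rate (FDR) of the selected list (Benjamini and Hochberg, 1995; Bates et al., 2023). That guarantee is an average over the list. Many obvious novelties at the top can conceal a group of false alarms at the bottom.

The *boundary false discovery rate* examines the last selected candidate. For independent p-values, the support line (SL) procedure controls it exactly (Soloff et al., 2024). Gao et al. (2026) show that SL fails with conformal p-values. For example, take $n=999$ calibration scores, $m=2000$ candidates, $m_0=1600$ nulls, and $q=0.10$. If the score separates novelties perfectly, the last SL selection is null with probability at least $m_0/(n+m_0)>61\%$.

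Their corrected procedure subtracts $m/(n+1)$ from the level. In this example, it needs 20,000 calibration scores before it can select anything. Subsampling the test pool makes the correction smaller, but leaves fewer observations for locating the cutoff. These results leave open *whether the boundary guarantee and the accuracy of SL can be retained together when the calibration sample is no larger than the test pool.* We show that they can.

(i) **Exact control is possible at every calibration size.** We stop when the SL objective first comes within a random distance of its optimum. Each null is then the last selection with probability exactly $q/m$ (Theorem 1). In the example, bFDR is 8%.

(ii) **The rule cannot be uniformly improved.** It contains the selections of corrected SL and is nonempty whenever BH is (Proposition 1). It is admissible among rank-based rules (Proposition 2).

(iii) **The need for randomization can be characterized.** Control at $qm_0/m$ forces a rule that is certain to select to spread its boundary over at least $\lceil m/[q(n+1)]\rceil$ candidates (Proposition 3). For control at $q$, a deterministic rule exists with level correction at most $16/(n+1)$ (Theorem 2).

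(iv) **Boundary control costs nothing in the rate of regret.** Our rules attain the minimax rate over all cutoff rules. Subsampled corrected SL loses a polynomial factor when $m\ge n$ (Theorem 3).

Section 2 discusses earlier work, and Section 3 defines the rules. Sections 4–6 give the main results, followed by extensions in Section 7. The appendices contain all proofs.

## 2 Related Work

### 2.1 Conformal selection and finite calibration

Mary and Roquain (2022) and Bates et al. (2023) prove FDR control for conformal BH. Marandon et al. (2024) allow learned scores that preserve exchangeability, and Jin and Candès (2023) treat selection with labeled calibration data. We use the standard device of conditioning on the unordered calibration sample together with one test null.

Finite calibration also limits power (Mary and Roquain, 2022). In particular, a nonempty BH selection has at least $\lceil m/[q(n+1)]\rceil$ members (Choi, 2026). Proposition 3 shows that this integer also measures the randomization required of every valid symmetric boundary rule.

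### 2.2 Local and boundary error rates

Soloff et al. (2024) introduce SL and show that its regret has order $m^{-2/3}$ when the null distribution is known. Their validity proof moves one null p-value and integrates the change in the optimal objective. Lemma 1 is a discrete counterpart of that calculation. Xiang et al. (2026) develop the frequentist interpretation of bFDR, and Mostow et al. (2026) study an adaptive version of SL. Soloff (2026) studies boundary control for knockoffs. We claim no result in that setting and have not compared the two constructions.

### 2.3 Boundary control with an estimated null

The closest work is Gao et al. (2026). They bound the conformal bFDR of SL by $qm_0/m+m_0/(n+1)$ and propose corrected, adaptive, and subsampled procedures. They also aggregate several subsamples, with a weaker error bound under a monotonicity assumption.

Gao and Zhao (2023) estimate a local FDR cutoff from negative controls by empirical risk minimization and obtain cube-root convergence. Our regret upper bound uses the usual argument for such estimators (Kim and Pollard, 1990). The new point is that this rate is compatible with exact boundary control. The deterministic offset in Section 3.3 resembles the extra label inserted by Venn–Abers predictors (Vovk and Petej, 2014).

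## 3 Boundary Error and Selection Rules

### 3.1 Scores, nulls, and the boundary

Let $T_1,\ldots,T_n$ be calibration scores and $S_1,\ldots,S_m$ test scores, with large values indicating novelty. The null candidates form an unknown set $\mathcal H_0$ of size $m_0$. Fix $q\in(0,1)$.

**Assumption 1 (Exchangeable null scores).** Given the non-null test scores, the $n+m_0$ calibration and null test scores are exchangeable. All scores are distinct almost surely.

Ties can be broken with i.i.d. continuous marks. The non-null scores are otherwise arbitrary.

Let $\sigma(k)$ index the $k$th largest test score. A rule chooses $R\in\{0,\ldots,m\}$ and selects $\sigma(1),\ldots,\sigma(R)$. Its *boundary* is $\sigma(R)$, and

$$
\mathrm{bFDR}=\mathbb P\{R\ge1,\ \sigma(R)\in\mathcal H_0\}.
$$

List all scores in decreasing order, writing $+$ for a test score and $-$ for a calibration score. We call this sequence the *word* of the data. A rule is *rank-based* if the conditional law of $R$ given the data depends only on this word. It is *symmetric* if that law is unchanged by reordering the calibration sample.

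### 3.2 Support line rules

Write $C_k=\#\{i:T_i>S_{\sigma(k)}\}$ and $C_0=0$. The ordered conformal p-values are $p_{(k)}=(1+C_k)/(n+1)$, and we set $p_{(0)}=0$. We compare against three rules.

- **SL** takes the largest minimizer $R_{\rm SL}$ of $p_{(k)}-qk/m$.
- **Corrected SL (SLC)** replaces the slope $q/m$ by $(q/m-1/(n+1))_+$.
- **Subsampled SLC** runs SLC on a uniform subsample of fixed size $s$, with $s$ in place of $m$. It applies the resulting score cutoff to the whole pool.

### 3.3 The first-passage rule

Define

$$
a=\frac{q(n+1)}m,\qquad W_k=ak-C_k,\qquad M=\max_{0\le k\le m}W_k .
$$

When $M\ge1$, SL stops at the last maximizer of $W$. For an offset $u\in(0,1)$, we instead use

$$
R_u=\min\{k\ge0:W_k\ge M-u\}. \tag{1}
$$

**Algorithm 1 (First-passage selection).**

1. Sort the scores and compute $W_0,\ldots,W_m$ and $M$.
2. Draw an independent $U\sim U(0,1)$.
3. Select the $R_U$ highest-scoring candidates.

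Letting $u\uparrow1$ gives a deterministic version,

$$
R_{\rm det}=\min\{k\ge0:W_k>M-1\}.
$$

**Example 1.** With $n=999$, $m=2000$, and $q=0.10$, the slope is $a=1/20$. Suppose 300 candidates exceed every calibration score and $W$ never rises above $W_{300}=15$. Then $R_U$ is uniform on $\{281,\ldots,300\}$ and $R_{\rm det}=281$. SLC selects nothing.

**Table 1.** Guarantees under Assumption 1. The first three bFDR bounds are from Gao et al. (2026).

| Rule | bFDR | Restriction or cost |
|---|---|---|
| SL | $\le qm_0/m+m_0/(n+1)$ | Can greatly exceed $q$ |
| SLC | $\le qm_0/m$ | Empty unless $n+1>m/q$ |
| Subsampled SLC | $\le qm_0/m$ | Randomized, worst-case regret at least order $n^{-1/2}$ |
| $R_U$ | $=qm_0/m$ | Randomized |
| $R_{\rm det}$ | $\le qm_0/m$ | Needs monotone likelihood ratios |
| Rule of Theorem 2 | $\le q$ | Needs $q(n+1)>16$, not explicit |

## 4 Exact Control with Finite Calibration

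### 4.1 An identity for changing one sign

**Theorem 1 (Exact boundary control).** *Under Assumption 1, for every $n\ge0$ and $m\ge1$, each null candidate is the boundary of $R_U$ with probability $q/m$. Hence*

$$
\mathrm{bFDR}(R_U)=q\,\frac{m_0}{m}.
$$

The theorem follows from an identity about words. For any slope $a>0$ and word $x\in\{+,-\}^\ell$, start a walk at $H_0=0$. Let it rise by $a$ at each plus and fall by one at each minus. Put

$$
M(x)=\max_{0\le t\le\ell}H_t,\qquad
\tau_u(x)=\min\{t\ge0:H_t\ge M(x)-u\},\qquad
b_t(x)=\mathbb P\{\tau_U(x)=t\}.
$$

For the observed word, the height at the $k$th plus is $W_k$. A first passage occurs at time zero or at a plus. Thus $\tau_u$ is the position of the boundary of $R_u$, with zero indicating an empty selection.

**Lemma 1 (Flip identity).** *Let $y\in\{+,-\}^\ell$. When $y_t=-$, let $y^t$ be the word obtained by changing that sign to a plus. Then*

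$$
\sum_{t:\,y_t=-}b_t(y^t)=\min\{a,\ M(y)-H_\ell(y)\}. \tag{2}
$$

The term indexed by $t$ measures the levels in $(M(y)-a,M(y)]$ that the walk of $y$ leaves for the last time at step $t$. No level is counted twice.

To apply the lemma, treat one test null as an additional calibration point. Exchangeability makes each of the $n+1$ flips equally likely, so its boundary probability is $a/(n+1)=q/m$. Appendix A gives the details. It also shows that ordinary independent smoothing of conformal p-values does not give SL this guarantee.

### 4.2 Containment and admissibility

**Proposition 1 (Comparison with support line rules).** *For every data set and $u\in(0,1)$,*

$$
R_{\rm SLC}\le R_{\rm det}\le R_u .
$$

*If conformal BH at level $q$ is nonempty, then $1\le R_{\rm det}\le R_u\le R_{\rm SL}$.*

When BH is empty, $M<1$ and Algorithm 1 makes a selection with probability $M$. These selections can be suppressed without increasing bFDR.

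The last selection is the least promising one under the following condition.

**Assumption 2 (Monotone likelihood ratios).** All scores are independent. Calibration and null scores have density $g_0$. Each non-null density $g_j$ satisfies $g_j(s)g_0(s')\ge g_j(s')g_0(s)$ whenever $s>s'$.

Let $\eta_k$ be the conditional probability that $\sigma(k)$ is null given the sorted test scores, and put $\eta_0=0$.

**Proposition 2 (Monotone scores and admissibility).**

*(a) Under Assumption 2, every rank-based rule satisfies*

$$
\mathrm{FDR}\le\mathbb E\Big[\max_{0\le k\le R}\eta_k\Big]=\mathrm{bFDR}.
$$

*Moreover, $\mathrm{bFDR}(R_{\rm det})\le qm_0/m$.*

*(b) Suppose a rank-based rule has bFDR at most $qm_0/m$ for every distribution satisfying Assumption 1. If its selection size is stochastically at least $R_U$ for every word, then it has the same law as $R_U$ for every word.*

## 5 Deterministic Selection

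### 5.1 How much randomization is necessary

**Proposition 3 (Minimum spread of the boundary).** *Suppose a symmetric rule has bFDR at most $qm_0/m$ for every distribution satisfying Assumption 1. For every data set with distinct scores and every $k\ge1$,*

$$
\mathbb P(R=k\mid\text{data})\le a. \tag{3}
$$

*Consequently, a symmetric deterministic rule that has this guarantee and is not always empty exists if and only if $n+1\ge m/q$. Even with the weaker guarantee $\mathrm{bFDR}\le q$, such a rule requires $n+1\ge1/q$.*

By (3), a rule that is certain to select must give positive probability to at least $L=\lceil1/a\rceil$ selection sizes. When $1/a$ is an integer and $M\ge1$, Algorithm 1 attains this minimum. Each new record of $W$ then exceeds the previous one by exactly $a$, so $R_U$ is uniform on the last $L$ record indices.

### 5.2 A correction that does not grow with the test pool

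The factor $m_0/m$ makes the guarantee especially demanding when there is only one null. If we ask only for control at $q$, the required calibration size no longer depends on $m$.

**Theorem 2 (Deterministic control at the nominal level).** *Suppose $q(n+1)>16$, and let $m\ge1$ be arbitrary. There exist a level*

$$
q-\frac{16}{n+1}\le q'\le q
$$

*and a function $u$ from words to $(0,1)$, both depending only on $(n,m,q)$, with the following property. The deterministic rule that applies (1) at level $q'$ with offset $u(x)$ to the observed word $x$ has $\mathrm{bFDR}\le q$ for every distribution satisfying Assumption 1.*

The proof draws one offset for each word and then fixes the resulting table. With at most two test nulls, few flips can place a null at the boundary, whatever the offsets are. With more nulls, bFDR averages over enough words to concentrate simultaneously for all arrangements of non-null scores. Appendix C gives the argument.

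The table can be exponentially large, so this is an existence result. Together with Proposition 3, it identifies $1/q$ as the order of the required calibration size.

## 6 Optimal Accuracy of the Cutoff

Let $V_1,\ldots,V_n$ be uniform on $[0,1]$ and let $X_1,\ldots,X_m$ have density $f$ and distribution function $F$, all independently. We observe $T_i=\psi(V_i)$ and $S_j=\psi(X_j)$, where $\psi$ is unknown, continuous, and strictly decreasing. Thus $X_j$ is the p-value we would use if the null distribution were known.

In a two-group model with null proportion $\pi_0$, the local FDR at $t$ is $\pi_0/f(t)$. The oracle cutoff $t_f$ solves $f(t_f)=1/q$. A score cutoff corresponds to some $\hat t\in[0,1]$. For the rules in (1), $\hat t=X_{(R)}$, with $X_{(0)}=0$. Define

$$
\Psi(t)=qF(t)-t,\qquad \mathrm{Reg}=\Psi(t_f)-\mathbb E\,\Psi(\hat t).
$$

Then $\pi_0\mathrm{Reg}$ is the excess classification risk on a new candidate when false positives cost $1-q\pi_0$ and false negatives cost $q\pi_0$.

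Fix a density $f_*\in C^1[0,1]$ with $f_*'<0$, $f_*(0)>1/q$, and $f_*(1)>0$. Put $\kappa=\frac12\min|f_*'|$. Let $\mathcal F$ contain the densities $f$ for which $f-f_*$ is $\kappa$-Lipschitz and vanishes at both endpoints. Worst-case regret is the supremum over $f\in\mathcal F$ and $\psi$.

**Theorem 3 (Minimax regret and the cost of subsampling).** *Let $N=\min\{n,m\}\ge1$. There are constants $c_1,c_2>0$, depending only on $f_*$ and $q$, such that the following hold.*

*(a) The rules $R_U$ and $R_{\rm det}$, and the rule of Theorem 2, have worst-case regret at most $c_1N^{-2/3}$.*

*(b) Every cutoff rule, with or without bFDR control, has worst-case regret at least $c_2N^{-2/3}$.*

*(c) For all sufficiently large $n$ and all $1\le s\le m$, subsampled SLC has worst-case regret at least $c_2n^{-1/2}$.*

The offset changes the empirical version of $\Psi$ by at most $1/(n+1)$, which is below the estimation error. Subsampling has two larger costs. Using $s$ observations costs order $s^{-2/3}$, and the level correction costs order $(s/n)^2$. These balance at $s\asymp n^{3/4}$, where both have order $n^{-1/2}$. Appendix D proves the theorem.

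## 7 Using Information about the Null Proportion

Lemma 1 holds for every positive slope. It therefore accommodates three known ways of accounting for the null proportion: a Storey-type estimate (Storey et al., 2004), labeled calibration data (Jin and Candès, 2023), and the pilot level of Choi (2026).

**Corollary 1 (Adaptive slopes).** *Each of the following versions of Algorithm 1 has $\mathrm{bFDR}\le q$.*

*(a) Under Assumption 1, fix an integer $1\le d<n$. Let $D$ count the test scores below the $d$th largest calibration score. Discard those candidates and use slope $q(n-d)/(1+D)$.*

*(b) Suppose the $n$ calibration and $m$ test score–label pairs are i.i.d., with distinct scores. Count only the calibration nulls in $C_k$, and use slope $q(n+1)/m$.*

*(c) Suppose the test pairs are i.i.d., and the independent calibration scores are i.i.d. from the test null distribution, with all scores distinct. Let $B$ count the nulls among $n_{\rm p}$ further independent labels from the test population. Use slope*

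$$
\frac{q(n+1)}m\cdot\frac{n_{\rm p}+1}{B+1}.
$$

## 8 Discussion and Conclusion

Boundary control does not require a calibration sample larger than the test pool. One random offset gives the exact SL guarantee for conformal scores and preserves the optimal rate of regret. Randomization is unavoidable for symmetric control at $qm_0/m$ when $n+1<m/q$. It can be removed under monotone likelihood ratios, or when $q(n+1)>16$ and control at $q$ is sufficient.

The guarantees average over the calibration sample and require exchangeable nulls. Without monotonicity, bFDR describes only the last selection. We have not constructed an efficient version of the rule in Theorem 2, and Theorem 3(c) does not cover aggregation over many subsamples. The numerical examples are calculations, and no empirical comparison is claimed.

## Appendix A. Proofs for Exact Control

### A.1 Proof of Lemma 1

Write $H$ and $M$ for the walk of $y$ and its maximum. Set

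$$
\lambda_t=\max_{i<t}H_i,\qquad \rho_t=\max_{i\ge t}H_i .
$$

Fix $t$ with $y_t=-$. Flipping this sign adds $1+a$ to every height from time $t$ onward. The new maximum is $M'=\max\{\lambda_t,\rho_t+1+a\}$, and

$$
\tau_u(y^t)=t\iff \lambda_t<M'-u\le H_{t-1}+a .
$$

The strict inequality forces $M'=\rho_t+1+a$. Conversely, $\lambda_t<\rho_t+1+a-u$ also forces that value of $M'$. Hence

$$
\tau_u(y^t)=t\iff \lambda_t-a<\rho_t+1-u\le H_{t-1}.
$$

The variable $\rho_t+1-U$ is uniform on $(\rho_t,\rho_t+1)$, and $H_{t-1}=H_t+1\le\rho_t+1$. Therefore $b_t(y^t)$ is the length of

$$
(\rho_t,H_{t-1}]\cap(\lambda_t-a,\infty).
$$

Since $\rho_{t-1}=\max\{H_{t-1},\rho_t\}$, the first interval equals $(\rho_t,\rho_{t-1}]$. If it is nonempty, then $\lambda_t\ge H_{t-1}>\rho_t$, so $\lambda_t=M$. In all cases,

$$
b_t(y^t)=\big|(\rho_t,\rho_{t-1}]\cap(M-a,M]\big|. \tag{4}
$$

The sequence $\rho_t$ is nonincreasing, starts at $M$, ends at $H_\ell$, and does not change at a plus. The intervals $(\rho_t,\rho_{t-1}]$ at the minus positions thus partition $(H_\ell,M]$. Summing (4) proves (2). ∎

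### A.2 Proof of Theorem 1

Fix $j\in\mathcal H_0$. Let $\mathcal G_j$ be generated by the other test scores and the unordered set $\{T_1,\ldots,T_n,S_j\}$. Form a word $y$ by marking these $n+1$ values with minuses and the other test scores with pluses.

Given $\mathcal G_j$, the position $t$ of $S_j$ is uniform over the minus positions, and the observed word is $y^t$. Lemma 1 gives

$$
\mathbb P(j\text{ is the boundary}\mid\mathcal G_j)
=\frac{\min\{a,M(y)-H_{n+m}(y)\}}{n+1}. \tag{5}
$$

We have $M(y)\ge0$ and

$$
-H_{n+m}(y)=n+1-a(m-1)=(1-q)(n+1)+a\ge a.
$$

Thus (5) equals $a/(n+1)=q/m$. Summing over the nulls proves the theorem. ∎

### A.3 Independent smoothing is insufficient

Consider SL applied to $(\#\{i:T_i>S_j\}+U_j)/(n+1)$ with independent uniforms $U_j$. Its boundary is the selection with the largest smoothed p-value.

Take $n=23$, $q=0.1$, $m=2K+1$, and one null. Assign 24 fixed values $v_1>\cdots>v_{24}$ uniformly to the calibration points and that null. Put $K$ non-null scores above $v_1$ and $K$ between $v_2$ and $v_1$.

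If the null receives $v_1$, all p-values are i.i.d. on $(0,1/24)$. SL is nonempty, and its boundary is null with probability $1/m$.

If the null receives $v_2$, then $K$ p-values are uniform on $(0,1/24)$. The other $K+1$, including the null, are uniform on $(1/24,2/24)$. As $K\to\infty$, the SL objective approaches $(1/12-1/10)k/m$ uniformly in probability. Its minimizer therefore lies in the second group with probability tending to one. By symmetry within that group,

$$
\mathrm{bFDR}\ge\frac1{24}\left(\frac1m+\frac{1-o(1)}{K+1}\right)=\left(\frac54-o(1)\right)\frac{qm_0}m .
$$

## Appendix B. Proofs for Containment and Admissibility

### B.1 Proof of Proposition 1

Since $W_{R_u}>M-1$, we have $R_{\rm det}\le R_u$.

Suppose $r=R_{\rm SLC}\ge1$. Then $a>1$, and $r$ maximizes $W_k-k-\mathbf 1\{k\ge1\}$. For every $0\le k<r$, it follows that $W_r-W_k\ge r-k\ge1$. Hence $W_k\le M-1$ for all these $k$, which gives $R_{\rm det}\ge r$.

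BH is nonempty exactly when some $W_k\ge1$. In that case $W_0\le M-1$, so $R_{\rm det}\ge1$. SL maximizes $W_k-\mathbf 1\{k\ge1\}$ and therefore chooses the last index with $W_k=M$. This index is at least $R_u$. ∎

### B.2 Proof of Proposition 2

(a) Write $g_j=g_0$ for nulls. Given the sorted test scores $s_1>\cdots>s_m$, the probability of an assignment $\sigma$ is proportional to $\prod_k g_{\sigma(k)}(s_k)$.

Take an assignment with a null at position $k$ and a non-null at position $k+1$. Swapping them does not decrease its probability, by Assumption 2. The swap is a bijection onto the assignments with the opposite pattern, so $\eta_k\le\eta_{k+1}$.

A rank-based $R$ is conditionally independent of $\sigma$ given the sorted test scores. Consequently,

$$
\mathrm{bFDR}=\mathbb E\,\eta_R,\qquad
\mathrm{FDR}=\mathbb E\,\frac{\sum_{k=1}^R\eta_k}{1\vee R}.
$$

Monotonicity of $\eta$ gives the first claim. The second follows from $R_{\rm det}\le R_U$ and Theorem 1.

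(b) Use independent scores on $(0,1)$ with one null, null density $1$, and non-null density $2s$. Then $\eta_k$ is proportional to $1/s_k$, so $\eta_0<\eta_1<\cdots<\eta_m$. Every word has positive probability, and the conditional means of the $\eta_k$ given a word are also strictly increasing.

Stochastic domination for every word, with a different law for some word, would therefore give bFDR strictly above that of $R_U$. The latter equals $q/m$, a contradiction. ∎

## Appendix C. Proofs for Deterministic Selection

### C.1 Proof of Proposition 3

Fix the data and $k$, and let $j=\sigma(k)$. Declare $j$ to be the only null and hold the other test scores fixed. Assign the observed values $T_1,\ldots,T_n,S_j$ uniformly at random to these $n+1$ observations. This distribution satisfies Assumption 1.

With probability $1/(n+1)$, it reproduces the original data up to calibration order. Its bFDR is therefore at least $\mathbb P(R=k\mid\text{data})/(n+1)$. Comparing this quantity with $q/m$ proves (3) and the necessity of $a\ge1$. Comparing it with $q$ proves the necessity of $q(n+1)\ge1$.

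If $a\ge1$, use the slope $\lfloor a\rfloor$. The walk is then integer-valued, so $R_u$ is its first maximizer for every $u\in(0,1)$. This rule is deterministic and is not always empty. By Theorem 1, its bFDR is $m_0\lfloor a\rfloor/(n+1)\le qm_0/m$. ∎

### C.2 Proof of Theorem 2

Put $\nu=q(n+1)>16$. We choose a slope $a'$ and set $q'=ma'/(n+1)$. If $m\le3$, take $a'=\lfloor\nu/m\rfloor$ and use the deterministic rule of Appendix C.1. Here $\nu-3<ma'\le\nu$. Assume from now on that $m\ge4$.

**Step 1: Choosing the slope.** For a word $y$ with $n+1$ minuses and $m-1$ pluses, call a flip $t$ *active* if $b_t(y^t)>0$. We choose $a'$ so that

$$
\nu-16\le ma'\le\nu-8,\qquad\text{and each such word has at most }\nu/2\text{ active flips}. \tag{6}
$$

Write $v=\nu-8$. If $m\le\nu/4$, take $a'=v/m$. The intervals $(\rho_t,\rho_{t-1}]$ in (4) are disjoint, lie below $M$, and have length at most one. At most $\lceil a'\rceil$ of those of length one meet $(M-a',M]$.

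A shorter nonempty interval has $\rho_t>H_t$, so $\rho_t$ is the height at a later plus. These left endpoints are distinct, so there are at most $m-1$ shorter intervals. The number of active flips is thus at most $a'+m\le\nu/2$.

If $m>\nu/4$, take

$$
i=\lfloor\nu/2\rfloor,\qquad J=\lceil im/v\rceil,\qquad a'=i/J.
$$

Because $i\ge v/2$ and $m>v/4$,

$$
v\ge ma'\ge\frac{v}{1+v/(im)}\ge v-\frac{v^2}{im}\ge v-8 .
$$

All heights are multiples of $1/J$. Each positive term in (4) is therefore at least $1/J$, and their sum is at most $i/J$. There are at most $i$ active flips, which proves (6).

**Step 2: Reduction to finitely many inequalities.** Identify each observed word with its set $x$ of $n$ minus positions. Draw the offsets $u(x)$ independently and uniformly, and write $\tau(x)=\tau_{u(x)}(x)$. Almost surely, $b_{\tau(x)}(x)>0$ for every $x$.

For $A\subseteq\{1,\ldots,n+m\}$ of size $n+r$, define

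$$
N_r=\binom{n+r}{n},\qquad Z_A=\#\{x\subseteq A:|x|=n,\ \tau(x)\in A\}.
$$

Fix the offsets and any distribution satisfying Assumption 1. Condition on the non-null scores and the unordered calibration and null scores. This fixes the set $A$ of their positions, with $r=m_0$. The calibration positions form a uniform $n$-subset of $A$, so the conditional bFDR is $Z_A/N_r$.

It suffices to find offsets with $Z_A\le qN_r$ for all $A$. For $r=0$, we have $Z_A=0$.

**Step 3: One or two nulls.** Each $x$ counted by $Z_A$ determines an $(n+1)$-subset $x\cup\{\tau(x)\}$ of $A$ and an active flip of the corresponding word. This pair determines $x$. For $r\in\{1,2\}$, (6) gives

$$
Z_A\le\binom{n+r}{n+1}\frac\nu2=N_r\frac r{n+1}\frac\nu2\le qN_r .
$$

**Step 4: At least three nulls.** The count $Z_A$ is a sum of independent Bernoulli variables. Apply Theorem 1 at level $q'$ to a uniform assignment of the positions in $A$. This gives $\mathbb EZ_A=N_rq'r/m$. Set

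$$
z=\log\frac{qm}{q'r}\ge1-\frac{q'}q\ge\frac8\nu .
$$

The Chernoff bound and the inequality $e^{-z}\ge(2-z)/(2+z)$ yield

$$
\mathbb P(Z_A\ge qN_r)\le e^{-qN_r(z-1+e^{-z})}\le\exp\left\{-\frac{qN_rz^2}{2+z}\right\}. \tag{7}
$$

The ratio $N_r/(n+r)=n^{-1}\binom{n+r-1}{n-1}$ is nondecreasing in $r$. Since $r\ge3$ and $\nu>16$,

$$
\frac{qN_r}{n+r}\ge\frac{q(n+1)(n+2)}6\ge\frac{\nu^2}6\ge\left(1+\frac\nu4\right)^2\ge\left(1+\frac2z\right)^2 .
$$

Thus (7) is at most $e^{-(2+z)(n+r)}$. The number of sets $A$ of this size is

$$
\binom{n+m}{n+r}\le\left(\frac{e(n+m)}{n+r}\right)^{n+r}\le\left(\frac{em}r\right)^{n+r}\le e^{(1+z)(n+r)}.
$$

The probability that any required inequality fails is at most $\sum_{r\ge3}e^{-(n+r)}<1$. A suitable table therefore exists. ∎

## Appendix D. Proofs for the Regret Bounds

Constants hidden in $\lesssim$ and $\gtrsim$ depend only on $f_*$ and $q$. Put $K=\kappa+\max|f_*'|$. Every $f\in\mathcal F$ lies between $f_*(1)$ and $f_*(0)$ and satisfies

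$$
\kappa(t-t')\le f(t')-f(t)\le K(t-t')\qquad(t'<t). \tag{8}
$$

Integrating gives

$$
\frac{q\kappa}2(t-t_f)^2\le\Psi(t_f)-\Psi(t)\le\frac{qK}2(t-t_f)^2. \tag{9}
$$

It is enough to study the squared error of the cutoff.

### D.1 Approximate maximizers

Fix $q_0\in(1/f_*(0),q)$. For $\alpha\in[q_0,q]$, let $t(\alpha)$ solve $f(t(\alpha))=1/\alpha$. It exists because $f(1)<1$. Let $\hat F$ and $\hat G$ be the empirical distribution functions of the $X_j$ and the $V_i$, and put

$$
\hat\Psi_\alpha(t)=\alpha\hat F(t)-\frac{n}{n+1}\hat G(t).
$$

**Lemma 2.** *If $\hat\Psi_\alpha(\hat t)\ge\sup_t\hat\Psi_\alpha(t)-1/(n+1)$, then $\mathbb E(\hat t-t(\alpha))^2\lesssim N^{-2/3}$.*

*Proof.* Define

$$
Z(t)=\alpha\{\hat F(t)-F(t)\}-\frac n{n+1}\{\hat G(t)-t\}.
$$

Then $\hat\Psi_\alpha(t)=\alpha F(t)-t+Z(t)+t/(n+1)$. With $c_0=q_0\kappa/2$, the hypothesis and (8) imply

$$
c_0(\hat t-t(\alpha))^2\le Z(\hat t)-Z(t(\alpha))+\frac2{n+1}. \tag{10}
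$$

Consider $k$ i.i.d. observations with density at most $\Lambda$, and intervals of length at most $\delta$ extending in one direction from a fixed point. The largest squared difference between their empirical and true probabilities has expectation at most $16\Lambda\delta/k$. Indeed, symmetrization contributes a factor of four. Given the observations, the symmetrized counts are partial sums of independent signs, and Doob's inequality contributes another factor of four. Applying this to both samples and both directions gives

$$
\mathbb E\sup_{|t-t(\alpha)|\le\delta}\{Z(t)-Z(t(\alpha))\}^2\lesssim\delta/N .
$$

Let $\delta\ge\delta_0=2c_0^{-1/2}N^{-1/3}$, so that $2/(n+1)\le c_0\delta^2/2$. By (10) and Markov's inequality,

$$
\mathbb P\{\delta<|\hat t-t(\alpha)|\le2\delta\}\lesssim\frac1{N\delta^3}.
$$

Summing over dyadic multiples gives the same order for $\mathbb P\{|\hat t-t(\alpha)|>\delta\}$. Integrating the tail bounds the second moment by a constant times $\delta_0^2+1/(N\delta_0)\lesssim N^{-2/3}$. ∎

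### D.2 Proof of Theorem 3

(a) Almost surely, $(n+1)\hat\Psi_q(X_{(k)})=W_k$ and $(n+1)\sup_t\hat\Psi_q(t)=M$. Lemma 2 therefore applies to every index $R$ with $W_R\ge M-1$, including $R_U$ and $R_{\rm det}$.

For the rule of Theorem 2 and large $n$, apply the lemma at $q'\ge q_0$. By (8), $|t(q')-t(q)|\lesssim1/n$. The remaining bounded values of $n$ are absorbed in the constant. Now use (9).

(b) We use the two-point bound (Tsybakov, 2009, Chapter 2). If two data distributions have total variation distance at most $1/2$ and their targets differ by $\Delta$, every estimator has mean squared error at least $\Delta^2/16$ under one of them.

Fix an even 1-Lipschitz function $\phi$, supported on $[-1,1]$, with $\int\phi=0$ and $\phi(0)>0$. Write $t_*=t_{f_*}$. For $0<h\le\min\{t_*,1-t_*\}$, let

$$
f_h(t)=f_*(t)+\kappa h\,\phi\{(t-t_*)/h\}.
$$

Then $f_h\in\mathcal F$ and $\chi^2(f_h,f_*)\lesssim h^3$. By (8), its oracle cutoff satisfies $t_h-t_*\ge\kappa\phi(0)h/K$.

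First use $\psi(t)=-t$ for both densities, and let $h$ be a sufficiently small constant times $m^{-1/3}$. The calibration laws agree, and the test samples have total variation distance at most $1/2$. The two-point bound gives order $m^{-2/3}$.

Next use $\psi=-F_*$ for $f_*$ and $\psi=-F_h$ for $f_h$. The test scores are now uniform on $[-1,0]$ in both models. The negated calibration scores have densities

$$
\frac1{f_*(F_*^{-1}(y))}\quad\text{and}\quad\frac1{f_h(F_h^{-1}(y))}.
$$

The functions $F_h$ and $F_*$ agree outside $(t_*-h,t_*+h)$. These two densities consequently agree outside an interval of length $O(h)$. Inside it, both inverse images lie within $h$ of $t_*$, so the densities differ by $O(h)$. They are bounded below, and their chi-squared divergence is $O(h^3)$.

Because $\phi$ is even, $F_h(t_*)=F_*(t_*)$. The oracle score cutoffs therefore differ by

$$
F_h(t_h)-F_h(t_*)\ge(t_h-t_*)/q\gtrsim h.
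$$

After clipping a score cutoff to $[-1,0]$, its error is at most $f_*(0)|\hat t-t_f|$. Taking $h$ to be a sufficiently small constant times $n^{-1/3}$ gives order $n^{-2/3}$. Combining the two bounds with (9) proves (b).

(c) Put $\delta=\gamma n^{-1/4}$ for a constant $\gamma$ chosen below. Take $n$ large enough that $\alpha=q-\delta\ge q_0$.

The cutoff uses only the calibration sample and $s$ test scores. If $s\le(n+1)\delta$, part (b) bounds its worst-case regret below by a constant times $s^{-2/3}\ge(2\gamma)^{-2/3}n^{-1/2}$.

Suppose $s>(n+1)\delta$, and take $f=f_*$. On the subsample, SLC is SL at level $(q-s/(n+1))_+\le\alpha$. The largest SL minimizer is nondecreasing in the level. Hence $\hat t\le\tilde t$, where $\tilde t$ is the subsample SL cutoff at level $\alpha$.

SL maximizes $W_k-\mathbf 1\{k\ge1\}$, so Lemma 2 applies to $\tilde t$. It gives

$$
\mathbb E(\tilde t-t(\alpha))^2\lesssim(n\delta)^{-2/3}.
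$$

By (8), $t(q)-t(\alpha)\ge\delta/K$. Markov's inequality now yields

$$
\mathbb P\{\hat t>t(q)-\delta/(2K)\}\lesssim(n\delta)^{-2/3}\delta^{-2}=\gamma^{-8/3}.
$$

Choose $\gamma$ so that this probability is at most $1/2$. By (9), the regret is at least a constant times $\delta^2=\gamma^2n^{-1/2}$. ∎

## Appendix E. Proof of Corollary 1

We use the binomial identity

$$
\mathbb E\frac1{1+\mathrm{Bin}(k,\theta)}=\frac{1-(1-\theta)^{k+1}}{(k+1)\theta}\le\frac1{(k+1)\theta}. \tag{11}
$$

(a) Fix a null $j$ and form $y$ as in Appendix A.2. Let $y'$ be the part before its $(d+1)$st minus, and let $D_j$ count the pluses after that minus.

Candidate $j$ is retained exactly when it occupies one of the first $d$ minus positions. For each such position, $D=D_j$ and the rule acts on the corresponding flip of $y'$. Lemma 1 gives

$$
\mathbb P(j\text{ is the boundary})\le\frac{q(n-d)}{n+1}\,\mathbb E\frac1{1+D_j}.
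$$

Let $D_j^0\le D_j$ count only the other null candidates. The relative order of the calibration and null scores is uniform, so we may compute the law of $D_j^0$ using i.i.d. uniform scores. It is a mixture of $\mathrm{Bin}(m_0-1,\theta)$ with $\theta\sim\mathrm{Beta}(n+1-d,d+1)$. By (11),

$$
\mathbb E\frac1{1+D_j}\le\frac{\mathbb E\,\theta^{-1}}{m_0}=\frac{n+1}{m_0(n-d)}.
$$

Each null contributes at most $q/m_0$.

(b) For any candidate $j$, condition on the other test scores and the unordered collection of its pair and the $n$ calibration pairs. Form $y$ with a minus for each null in this collection and a plus for each other test score.

Candidate $j$ occupies each minus position with probability $1/(n+1)$, and the observed word is then the corresponding flip. By Lemma 1, the probability that $j$ is both null and the boundary is at most $q/m$. Sum over $j$.

(c) Let $\pi_0$ be the test null probability. There is nothing to prove if $\pi_0=0$. Given the test and pilot labels, the slope is fixed and Assumption 1 holds. Equation (5) is valid for any positive slope, so the conditional bFDR is at most

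$$
q\,\frac{m_0}m\,\frac{n_{\rm p}+1}{B+1}.
$$

We have $\mathbb E[m_0/m]=\pi_0$, and $B\sim\mathrm{Bin}(n_{\rm p},\pi_0)$ is independent of $m_0$. Averaging and applying (11) gives the bound $q$. ∎
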